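# Maximal-error rates at the sum capacity of the coherent-state multiple-access channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Several senders can share one optical mode by sending coherent states through a beamsplitter or passive multiport device. The capacity region is known when the decoding error is averaged over messages, and Wilde recently rederived its achievability by simultaneous decoding. We show that this result cannot be strengthened to maximal error with deterministic coherent-state codebooks, and we determine exactly which rate tuples at the sum capacity survive. For any fixed number $k\ge2$ of senders, positive energies, and any level of thermal noise, they are the tuples in which each sender's rate per received photon lies between two explicit thresholds. This excludes every vertex of the sum-capacity face, at every error tolerance below one. Because the quadratures of a mode do not commute, a polytope of full dimension in that face remains. For the noiseless channel we also bound the loss on the rest of the region. It is less than one nat per constraint, and it is of smaller order than the total photon number when that number tends to zero at fixed energy shares.

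## 1 Introduction

### 1.1 Background and motivation

A code can be reliable on average over its messages, or reliable for every message. With one sender the two requirements give the same capacity, since the worse half of the messages can be discarded. With several senders, the unreliable message tuples may involve every message of every sender, and this argument fails.

Winter [2] determined the average-error capacity region of a classical–quantum multiple-access channel. Yen and Shapiro [3] evaluated it for coherent states mixed into one output mode. Suppose that Sender $i$ delivers $E_i$ photons per use and that the output contains $N$ thermal photons. The region is

$$
R(S)\le F(E_S)\quad(\varnothing\ne S\subseteq[k]),\qquad F(x):=g(N+x)-g(N). \tag{1.1}
$$

Here $R(S):=\sum_{i\in S}R_i$, $E_S:=\sum_{i\in S}E_i$, and $g(x):=(x+1)\ln(x+1)-x\ln x$.

Building on Sen [4] and Cheng [5], Wilde [1] proved a deterministic packing theorem and used it to achieve (1.1) for $N=0$ [1, Theorems 9.2 and 9.4]. He lists maximal error among the matters that his results do not settle [1, Sections 9.1 and 10.5].

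For discrete classical channels, Dueck [6] showed that maximal error can shrink the capacity region. Randomized or entangled encoders remove the loss [7, 8]. Deterministic codes remain poorly understood. The zero-error sum capacity of the binary adder channel was only recently shown to be below $3/2$ bits [9, 10], and Fong and Tan [11] recorded the maximal-error region of the classical Gaussian channel as an open problem. We know of no earlier separation of the two criteria for the coherent-state channel.

### 1.2 Summary of contributions

We consider deterministic coherent-state codebooks, a fixed number $k\ge2$ of senders with $E_i>0$, and an arbitrary collective measurement. Put $E:=\sum_iE_i$ and

$$
r_+:=g\Big(\sqrt{(N+\tfrac12)(N+E+\tfrac12)}-\tfrac12\Big)-g(N),\qquad r_-:=F(E)-r_+. \tag{1.2}
$$

Our main result, Theorem 6.1, states that a tuple with $\sum_iR_i=F(E)$ is achievable under maximal error if and only if

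$$
\frac{2r_-}{E}\le\frac{R_i}{E_i}\le\frac{2r_+}{E}\qquad\text{for every }i. \tag{1.3}
$$

The converse holds for every error tolerance below one, and it has a quantitative version slightly below the sum capacity. Every vertex of the sum-capacity face of (1.1) violates (1.3).

The thresholds have a physical meaning. A mode with $E$ signal photons has two quadratures, each of energy $E/2$. One of them alone carries $r_+$ nats, and adding the other contributes only $r_-<r_+$. Tuples in (1.3) are achieved by distributing these two unequal roles among the senders. The converse shows that no code at the sum capacity can do better.

For $N=0$, Theorem 7.1 limits the loss elsewhere in the region. Each constraint loses less than one nat. For fixed shares $E_i/E$ and small $E$, the whole region survives after scaling by $1-15\sqrt{g(E)}$. The proof of this last statement uses Wilde's packing theorem.

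### 1.3 Organization of the paper

Section 2 collects facts about Gaussian states. Section 3 states the two-sender result and explains the obstruction. Sections 4 and 5 give the code and the converse, and Section 6 combines them for $k$ senders. Section 7 treats rates below the sum capacity. Sections 8 and 9 discuss earlier methods and open questions. Appendix A examines the sharpness of the quantitative converse.

## 2 Notation and preliminary facts

### 2.1 Gaussian states

Logarithms are natural. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, so covariance matrices are real and of size $2n\times2n$. An expression such as $\{K\le c\}$ denotes a spectral projector. The quadratures are $\hat q=(\hat a+\hat a^\dagger)/2$ and $\hat p=(\hat a-\hat a^\dagger)/(2\mathrm i)$. See [12] for background.

Let $\vartheta_N$ be the thermal state with mean photon number $N\ge0$, and let $D(z)$ be the displacement operator. The state

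$$
\rho_z:=D(z)\vartheta_N^{\otimes n}D(z)^\dagger
$$

has mean $z$ and covariance $\nu_0I$, where $\nu_0:=(2N+1)/4$. For $N=0$ it is the coherent state $|z\rangle\langle z|$.

For $C\ge0$ and a centered Gaussian vector $Z$ of covariance $C$, define

$$
\tau_C:=\mathbb E\rho_Z,\qquad \Phi(C):=H(\tau_C)-ng(N).
$$

For one mode and $C=\operatorname{diag}(a,b)$, this quantity equals [13]

$$
\varphi(a,b):=g\Big(2\sqrt{(\nu_0+a)(\nu_0+b)}-\tfrac12\Big)-g(N).
$$

The function $\gamma(a):=\varphi(a,0)$ is increasing and strictly concave. Throughout, $v:=E/2$ and $\beta:=F'(E)$. Thus $r_+=\gamma(v)$ and $F(E)=\varphi(v,v)$.

We will use the inequalities

$$
0<r_-<r_+<F(E/2),\qquad r_+-r_-<\ln(e/2). \tag{2.1}
$$

Monotonicity of $g$ gives $r_->0$, and the arithmetic–geometric mean inequality gives $r_+<F(E/2)$. For the remaining two, write $g(e^t-\frac12)=1+t-\kappa(t)$ for $t\ge-\ln2$. Then

$$
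\kappa'(t)=-\sum_{j\ge1}\frac{(2e^t)^{-2j}}{2j+1},
$$

so $\kappa$ is strictly convex and decreases from $\ln(e/2)$ to zero. With $t_0=\ln(N+\frac12)$ and $t_1=\ln(N+E+\frac12)$, we have $r_+-r_-=\kappa(t_0)+\kappa(t_1)-2\kappa\big(\frac{t_0+t_1}2\big)$. This lies in $(0,\ln(e/2))$.

### 2.2 Information carried by a real subspace

The next lemma says that each real direction of energy $v$ contributes between $r_-$ and $r_+$. Define

$$
f(\theta):=\min\{2\theta r_+,\ F(E)-2(1-\theta)r_-\}
$$

and

$$
\psi(c):=\tfrac12(w-1-\ln w),\qquad\text{where } w=\frac{1+N+2c}{1+N+E}.
$$

**Lemma 2.1.** *For positive semidefinite $A,B,C$:*

1. $0\le\Phi(A+B+C)-\Phi(B+C)\le\Phi(A+C)-\Phi(C)$.
2. $\Phi(C)\le nF(\operatorname{Tr}C/n)$.
3. $\Phi(C)\le nF(E)+\beta(\operatorname{Tr}C-nE)-\operatorname{Tr}\psi(C)$.
4. *For a unit vector $e$, $\Phi(aee^T)=\gamma(a)$. For a real projector $P$ of rank $L$, $\Phi(vP)\le nf(L/2n)$.*

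*Proof.* The difference $\Phi(A+C)-\Phi(C)$ is the Holevo information of Gaussian displacements of $\tau_C$ with covariance $A$. An independent random displacement of covariance $B$ replaces $C$ by $B+C$. Data processing gives part 1. Part 2 holds because thermal states maximize entropy at fixed mean photon number.

The operator $-\ln\tau_{vI}$ is a constant plus $\beta$ times the photon number. Hence

$$
D(\tau_C\Vert\tau_{vI})=nF(E)+\beta(\operatorname{Tr}C-nE)-\Phi(C).
$$

Heterodyne detection of $\tau_C$ gives a Gaussian vector of covariance $C+\frac{N+1}2I$. The relative entropy of the two outcome distributions is $\operatorname{Tr}\psi(C)$, so data processing gives part 3.

Passive unitaries preserve $\Phi$ and act transitively on unit vectors. Therefore $\Phi(aee^T)=\gamma(a)$ and $\Phi(vI)-\Phi(vI-vee^T)=r_-$. Build $vP$ from zero by adding $L$ orthogonal directions. By part 1, each adds at most $r_+$. Alternatively, remove $2n-L$ directions from $vI$. By part 1, each removes at least $r_-$. These two bounds give part 4. ∎

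## 3 Two senders: the problem and the obstruction

### 3.1 Channel, codebooks, and rate region

We give the definitions for $k$ senders and absorb the mixing coefficients of the device into the amplitudes. A code consists of maps $x_i:[M_i]\to\mathbb C^n$ satisfying

$$
\frac1{M_i}\sum_{m_i}|x_i(m_i)|^2\le nE_i, \tag{3.1}
$$

and a POVM $(\Lambda_m)_m$ with an optional failure outcome. The tuple $m=(m_1,\dots,m_k)$ produces the state $\rho_{s_m}$, where $s_m:=\sum_ix_i(m_i)$. For $N=0$, this is the channel and energy constraint of [1, Section 9].

The maximal error is $\max_m(1-\operatorname{Tr}[\Lambda_m\rho_{s_m}])$. For $0\le\varepsilon<1$, a nonnegative tuple $R$ belongs to $\mathcal R_\varepsilon$ if some sequence of codes has limiting maximal error at most $\varepsilon$ and $\liminf n^{-1}\ln M_i\ge R_i$ for each $i$. This set is closed, by a diagonal argument. We write $\theta_i:=E_i/E$.

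**Theorem 3.1 (Two senders).** *Let $0<E_1\le E_2$, $N\ge0$, and $0\le\varepsilon<1$. A pair with $R_1+R_2=F(E)$ belongs to $\mathcal R_\varepsilon$ if and only if $2\theta_1r_-\le R_1\le2\theta_1r_+$.*

For example, take $N=0$ and $E_1=E_2=2$. The sum capacity is about $3.610$ bits, and $r_+=g(1)$ is exactly two bits. At that sum rate, the possible values of $R_1$ are as follows.

| Setting | $R_1$ in bits |
|---|---|
| Average error | $0.855$ to $2.755$ |
| Maximal error | $1.610$ to $2$ |
| Time sharing of whole modes | $1.805$ only |

By (2.1), the maximal-error interval is always shorter than $0.443$ bits. The average-error interval grows without bound as $E\to\infty$ at fixed $N$ and $\theta_1$.

### 3.2 Why correlated messages matter

A code with small maximal error must work under every joint distribution of the messages. Suppose that two codebooks occupy common directions of phase space. Choosing pairs of codewords with a small negative correlation lowers the received energy at first order in the correlation. One expects it to lower the entropy of the pair only at second order. At the sum capacity there would then be too many pairs for the remaining energy.

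The codebooks should therefore occupy nearly orthogonal real subspaces. Section 5 proves this for arbitrary codebooks. Real orthogonality still permits two senders to share a mode, and we exploit that freedom first.

## 4 Quadrature multiplexing

**Proposition 4.1.** *Let $a,b>0$, $0\le R_1<\gamma(a)$, and $0\le R_2<\varphi(a,b)-\gamma(a)$. There are two-sender codes of these rates with vanishing maximal error, in which all codewords satisfy $x_1\in\mathbb R^n$, $|x_1|^2\le na$ and $x_2\in\mathrm i\mathbb R^n$, $|x_2|^2\le nb$.*

*Proof.* **Typical projectors.** Let $\sigma_0,\sigma_1,\sigma_2$ be the $n$th tensor powers of the one-mode states $\tau_0$, $\tau_{\operatorname{diag}(a,0)}$, and $\tau_{\operatorname{diag}(a,b)}$. Write their entropies as $nh_j$. Fix a small $\delta>0$ with $R_j<h_j-h_{j-1}-4\delta$ for $j=1,2$. Define the shells

$$
T_1:=\{x\in\mathbb R^n:0\le na-|x|^2\le n^{2/3}\},\qquad
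T_2:=\{y\in\mathrm i\mathbb R^n:0\le nb-|y|^2\le n^{2/3}\},
$$

and set $U_0:=\{0\}$, $U_1:=T_1$, and $U_2:=T_1+T_2$.

Unless $j=N=0$, we have

$$
K_j:=-\ln\sigma_j=\sum_{t=1}^n(\lambda_j\hat q_t^2+\mu_j\hat p_t^2)+\text{const},\qquad\lambda_j,\mu_j>0.
$$

Let $\Pi_j:=\{|K_j-nh_j|\le n\delta\}$. If $j=N=0$, let $\Pi_0$ be the vacuum projector. In all cases $\Pi_j$ has finite rank, and

$$
\Pi_j\le e^{n(h_j+\delta)}\sigma_j,\qquad \Pi_j\sigma_j\Pi_j\le e^{-n(h_j-\delta)}I. \tag{4.1}
$$

In the state $\rho_z$, the operator $K_j$ has mean $\lambda_j|\operatorname{Re}z|^2+\mu_j|\operatorname{Im}z|^2+\text{const}$ and variance $O(n+|z|^2)$. For $z\in U_j$, the mean is $nh_j+O(n^{2/3})$. Adding $w\in T_j-T_j$ to $u\in U_{j-1}$ raises the mean of $K_{j-1}$ by a fixed positive multiple of $|w|^2$, with no cross term.

For small $\delta$ and large $n$, Chebyshev's inequality thus gives a constant $c$ such that

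$$
\begin{aligned}
\operatorname{Tr}[(I-\Pi_j)\rho_z]&\le c/n&&(z\in U_j),\\
\operatorname{Tr}[\Pi_{j-1}\rho_{u+w}]&\le c/n&&(u\in U_{j-1},\ w\in T_j-T_j,\ |w|^2\ge n\sqrt\delta).
\end{aligned} \tag{4.2}
$$

For the vacuum projector, these follow instead from $|\langle0|w\rangle|^2=e^{-|w|^2}$.

**One layer.** Let $\mathcal U=\{0\}$ for $j=1$. For $j=2$, let $\mathcal U$ be the first codebook, already chosen. Draw $\lceil e^{nR_j}\rceil$ independent codewords $y_\ell$ from the Gaussian distribution on the $j$th quadrature, of variance $a$ or $b$, conditioned on $T_j$. The conditioning event has probability at least $1/3$ for large $n$.

Bounding the Gaussian density by its maximum gives

$$
\Pr\{|y_\ell-y_m|^2<n\sqrt\delta\}\le3\big(e\sqrt\delta/\min\{a,b\}\big)^{n/2}\qquad(\ell\ne m).
$$

For small $\delta$, all pairs are therefore separated with probability tending to one.

Define the effects $\Gamma_\ell:=\Pi_jD(y_\ell)\Pi_{j-1}D(y_\ell)^\dagger\Pi_j$. Fix $u\in\mathcal U$ and $m$, and put $\rho:=\rho_{u+y_m}$ and $\xi_\ell:=\operatorname{Tr}[\Gamma_\ell\rho]$. For any projector $P$, the Hilbert–Schmidt norms $\|P\Pi_j\sqrt\rho\|_2$ and $\|P\sqrt\rho\|_2$ differ by at most $\sqrt{c/n}$. On the separation event, (4.2) consequently gives

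$$
\xi_m\ge1-O(n^{-1/2}),\qquad \xi_\ell\le4c/n\quad(\ell\ne m).
$$

By (4.1), we also have

$$
\mathbb E\Gamma_\ell\le3e^{n(h_{j-1}+\delta)}\Pi_j\sigma_j\Pi_j\le3e^{-n(h_j-h_{j-1}-2\delta)}I.
$$

Given $y_m$, the variables $\min\{1,n\xi_\ell/4c\}$ for $\ell\ne m$ are independent and lie in $[0,1]$. Their total mean $\mu$ is at most $e^{-n\delta}$ for large $n$. By the Chernoff bound, their sum exceeds $\sqrt n$ with probability at most $(e\mu/\sqrt n)^{\sqrt n}\le e^{-\delta n^{3/2}}$.

There are only exponentially many pairs $(u,m)$. Hence some separated codebook satisfies $\sum_{\ell\ne m}\xi_\ell\le4c/\sqrt n$ for all of them. The Hayashi–Nagaoka inequality [14] bounds the error of the square-root measurement of $(\Gamma_\ell)_\ell$ by $2(1-\xi_m)+4\sum_{\ell\ne m}\xi_\ell$. This tends to zero uniformly in $u$ and $m$.

**Both layers.** The receiver measures the second layer using the square roots of the effects, displaces by the negative of the decoded codeword, and measures the first layer. By the gentle measurement lemma, the total error tends to zero uniformly over message pairs. ∎

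## 5 A two-sender converse

We first turn maximal-error decodability into an entropy inequality. We then show that this inequality nearly determines the spectra of the codebook covariances, and finally bound the rates.

### 5.1 An entropy bound for every message distribution

For a distribution $\pi$ on message tuples, let $C_\pi$ be the covariance of $s_m$.

**Lemma 5.1.** *Suppose that a code has maximal error at most $\varepsilon<1$ and $|s_m|^2\le c_0n$ for all $m$. Then every $\pi$ satisfies*

$$
H(\pi)\le\Phi(C_\pi)+o(n),
$$

*where the remainder depends only on $n,\varepsilon,N,c_0$.*

*Proof.* Let $\mu$ be the mean of $s_m$ under $\pi$. Put $\delta:=n^{-1/4}$ and $\sigma:=D(\mu)\tau_{C_\pi+\delta I}D(\mu)^\dagger$. The covariance $V$ of $\sigma$ is at least $(\frac14+\delta)I$, so its symplectic eigenvalues satisfy $\nu_j\ge\frac14+\delta$.

With $\hat r$ the vector of quadratures, write

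$$
K:=-\ln\sigma=(\hat r-\mu)^TG(\hat r-\mu)+\text{const}.
$$

In Williamson coordinates, $G$ is diagonal with entries $\ln\big(1+1/(2\nu_j-\frac12)\big)\le1/(\delta\nu_j)$. Thus $0\le G\le V^{-1}/\delta\le4I/\delta$. By Wick's formula, the variance of $K$ in $\rho:=\rho_{s_m}$ is

$$
O\big(\operatorname{Tr}G^2+|G(s_m-\mu)|^2\big)=O(n^{3/2}).
$$

Set $k_m:=\operatorname{Tr}[K\rho]$ and $w:=n^{7/8}$. By Chebyshev's inequality, the projectors $\Pi:=\{K\le k_m+w\}$ and $\Pi':=\{\rho\le e^{-ng(N)+w}\}$ both accept $\rho$ with probability $1-o(1)$. Hence $\|\Pi\rho\Pi'\Pi-\rho\|_1=o(1)$. Moreover,

$$
\sigma\ge e^{-k_m-w}\Pi\ge e^{ng(N)-k_m-2w}\,\Pi\rho\Pi'\Pi.
$$

For large $n$ it follows that

$$
q(m):=\operatorname{Tr}[\Lambda_m\sigma]\ge\tfrac{1-\varepsilon}2\,e^{ng(N)-k_m-2w}.
$$

Since $\sum_mq(m)\le1$, we obtain

$$
H(\pi)\le-\mathbb E_\pi\ln q(m)\le\mathbb E_\pi k_m-ng(N)+o(n).
$$

The state $\mathbb E_\pi\rho_{s_m}$ has mean $\mu$ and covariance at most $V$. Because $G\ge0$, this gives $\mathbb E_\pi k_m\le H(\sigma)$. Finally, Lemma 2.1 gives $H(\sigma)-ng(N)\le\Phi(C_\pi)+nF(2\delta)$. ∎

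### 5.2 The covariance spectra

Let $X=x_1(m_1)$ and $Y=x_2(m_2)$. Let $A$ and $B$ be their covariances under the uniform distribution $\mathsf u$ on message pairs. In this section, $\lesssim$ hides constants depending only on $E$ and $N$. We use the elementary estimate

$$
\min\{(c-v)^2,|c-v|\}\lesssim\psi(c)\qquad(c\ge0). \tag{5.1}
$$

**Proposition 5.2.** *Let $0<\Delta\le2$ and $\operatorname{Tr}(A+B)\le nE$. Suppose that every distribution $\pi$ on message pairs satisfies*

$$
\beta(nE-\operatorname{Tr}C_\pi)+\operatorname{Tr}\psi(C_\pi)\le D(\pi\Vert\mathsf u)+n\Delta. \tag{5.2}
$$

*Then the eigenvalues $a_j$ of $A$ satisfy*

$$
\sum_{a_j\le2v/3}a_j+\sum_{a_j>2v/3}|a_j-v|\lesssim n\sqrt\Delta. \tag{5.3}
$$

The proof uses two standard facts from stochastic calculus.

- *Filtering* [15]. Let $X$ take finitely many values, and observe $O_s=sX+Z_s$, where $Z$ is an independent standard Brownian motion. The posterior mean $\hat X_s$ and covariance $A_s$ are smooth functions of $(s,O_s)$, bounded and Lipschitz in $O_s$. The innovation $W_s:=O_s-\int_0^s\hat X_u\,du$ is a Brownian motion in the filtration of $O$, and $d\hat X_s=A_s\,dW_s$.
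- *Entropy of a drift* [16]. On $[0,t]$, a Brownian motion with bounded adapted drift $u_s$ has relative entropy at most $\frac12\mathbb E\int_0^t|u_s|^2ds$ with respect to Wiener measure.

*Proof.* **A weak observation changes little.** Apply (5.2) to the product of the posterior of $m_1$ given $O_s$ and the uniform distribution of $m_2$. Then $C_\pi=A_s+B$, and

$$
\mathbb ED(\pi\Vert\mathsf u)=I(m_1;O_s)\le\tfrac12\ln\det(I+sA)\le snE/2.
$$

Averaging (5.2) therefore gives

$$
\operatorname{Tr}(A-\mathbb EA_s)+\mathbb E\operatorname{Tr}\psi(A_s+B)\lesssim n(s+\Delta). \tag{5.4}
$$

Here $A-\mathbb EA_s\ge0$ by the law of total covariance. The same argument for the posterior covariance $B_s$ of $Y$ gives

$$
\mathbb E\operatorname{Tr}\psi(A+B_s)\lesssim n(s+\Delta). \tag{5.5}
$$

**Correlating the two messages.** Let $Z'$ be a further independent Brownian motion, and let $(\mathcal F_s)$ be the filtration of $(O,Z')$. Define $O'$ by $O'_0=0$ and

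$$
dO'_s=\hat Y_s\,ds+dW'_s,\qquad dW'_s=-J_s\,dW_s+\sqrt{I-J_s^2}\,dZ'_s.
$$

Here $\hat Y_s$ and $B_s$ are the posterior mean and covariance functions of the second codebook, evaluated at $(s,O'_s)$, and

$$
J_s:=2\beta B_s(I+2\beta B_s)^{-1}.
$$

The codebooks are finite, so the coefficients are bounded and Lipschitz, and there is a unique strong solution. By Lévy's characterization, $W'$ is an $(\mathcal F_s)$-Brownian motion. Thus $O'$ solves the innovation equation for $Y$. It is a function of $W'$ and has the law of an observation process for $Y$. In particular, (5.5) applies and $d\hat Y_s=B_s\,dW'_s$.

At time $t:=\sqrt\Delta$, use fresh randomness to draw $m_2$ from the posterior determined by $O'_t$. Let $\pi$ be the law of $(m_1,m_2)$. Both marginals are uniform, and the messages are conditionally independent given $\mathcal F_t$. The Itô isometry gives

$$
\mathbb E\langle X-\mathbb EX,Y-\mathbb EY\rangle
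=\mathbb E\langle\hat X_t-\mathbb EX,\hat Y_t-\mathbb EY\rangle
=-\int_0^t\mathbb E\operatorname{Tr}[A_sJ_sB_s]\,ds.
$$

Put $\Omega:=\int_0^t\mathbb E\operatorname{Tr}[A_sJ_s^2]\,ds$. Since $2\beta J_sB_s\ge J_s^2$, we conclude that

$$
\beta(nE-\operatorname{Tr}C_\pi)\ge\Omega. \tag{5.6}
$$

Next, $dW_s=dZ_s+(X-\hat X_s)\,ds$. Conditionally on $m_1$, the process $W'$ is therefore a Brownian motion with drift $-J_s(X-\hat X_s)$. Data processing and the drift bound give

$$
D(\pi\Vert\mathsf u)=I(m_1;m_2)\le I(m_1;W'_{[0,t]})\le\frac12\int_0^t\mathbb E|J_s(X-\hat X_s)|^2ds=\frac\Omega2. \tag{5.7}
$$

The last equality follows by conditioning on $\mathcal F_s$. Substituting (5.6) and (5.7) in (5.2) yields $\Omega\le2n\Delta$. Hence there is a deterministic time $s\le\sqrt\Delta$ with

$$
\mathbb E\operatorname{Tr}[A_sJ_s^2]\le2n\sqrt\Delta. \tag{5.8}
$$

**Small eigenvalues.** At this time, put $P:=\{A\le2v/3\}$, $Q:=\{B_s\le v/6\}$, and $T:=vI-A-B_s$. Since $PA\le\frac{2v}3P$ and $B_sQ\le\frac v6Q$,

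$$
\operatorname{Tr}[QPT]\ge\tfrac v6\operatorname{Tr}[PQ].
$$

Split $T=T'+T''$ according to whether its eigenvalues have modulus at most one. By (5.1), $\|T'\|_2^2+\|T''\|_1\lesssim\operatorname{Tr}\psi(A+B_s)$. We also have

$$
\operatorname{Tr}[QPT]\le\sqrt{\operatorname{Tr}[PQ]}\,\|T'\|_2+\|T''\|_1.
$$

Together these imply $\operatorname{Tr}[PQ]\lesssim\operatorname{Tr}\psi(A+B_s)$.

Now use the three matrix inequalities

$$
P\le2QPQ+2(I-Q),\qquad A_s\le2vI+(A_s+B-2vI)_+,\qquad I-Q\lesssim J_s^2.
$$

They give

$$
\begin{aligned}
\operatorname{Tr}[PA_s]&\le4v\operatorname{Tr}[PQ]+2\operatorname{Tr}(A_s+B-2vI)_++2\operatorname{Tr}[(I-Q)A_s]\\
&\lesssim\operatorname{Tr}\psi(A+B_s)+\operatorname{Tr}\psi(A_s+B)+\operatorname{Tr}[A_sJ_s^2].
\end{aligned}
$$

By (5.4), (5.5), and (5.8),

$$
\operatorname{Tr}[PA]\le\mathbb E\operatorname{Tr}[PA_s]+\operatorname{Tr}(A-\mathbb EA_s)\lesssim n\sqrt\Delta.
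$$

This bounds the first sum in (5.3). The hypotheses are symmetric, so the same bound holds for the eigenvalues $b_j\le2v/3$ of $B$.

**Large eigenvalues.** Take $\pi=\mathsf u$ in (5.2). With (5.1) and Cauchy–Schwarz, this gives $\|A+B-vI\|_1\lesssim n\sqrt\Delta$. Order the $a_j$ decreasingly and the $b_j$ increasingly, and put $d_j:=|a_j+b_j-v|$. The Lidskii–Mirsky inequality for $A$ and $vI-B$ gives $\sum_jd_j\le\|A+B-vI\|_1$.

Suppose that $a_j>2v/3$. If $b_j\le2v/3$, then $|a_j-v|\le d_j+b_j$. Otherwise $d_j=a_j+b_j-v>v/3$, and so $|a_j-v|\le d_j$. Summing over $j$ proves (5.3). ∎

### 5.3 From covariances to rates

**Proposition 5.3.** *Consider two-sender codes with maximal error bounded away from one, $\max_m|s_m|^2=O(n)$, and $\liminf n^{-1}\ln M_i\ge R_i$. In place of (3.1), assume only $\operatorname{Tr}A\le nE_1$ and $\operatorname{Tr}B\le nE_2$. Then $\Delta:=F(E)-R_1-R_2$ is nonnegative. If $\Delta\le1$, then*

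$$
R_1\le f(\theta_1)+cF(\sqrt\Delta),
$$

*where $c$ depends only on $E$ and $N$.*

*Proof.* We have $D(\pi\Vert\mathsf u)=\ln(M_1M_2)-H(\pi)$. For any $\Delta'>\Delta$ and all large $n$, Lemmas 5.1 and 2.1(3) give (5.2) with $\Delta'$ in place of $\Delta$. Taking $\pi=\mathsf u$ shows that $\Delta\ge0$.

Let $\Delta<\Delta'\le2$. Write $A=\sum_ja_je_je_j^T$, keep $P=\{A\le2v/3\}$, and let $L$ be the rank of $I-P$. Then

$$
A\le PA+v(I-P)+\sum_j(a_j-v)_+e_je_j^T.
$$

By Lemma 2.1(1) and (4), raising one eigenvalue from $v$ to $a_j>v$ increases $\Phi$ by at most $\gamma(a_j)-\gamma(v)\le\gamma'(v)(a_j-v)$. The same lemma therefore gives

$$
\Phi(A)\le nF(\operatorname{Tr}[PA]/n)+nf(L/2n)+\gamma'(v)\sum_j(a_j-v)_+.
$$

By (5.3), $vL\le\operatorname{Tr}A+O(n\sqrt{\Delta'})$, so $L/2n\le\theta_1+O(\sqrt{\Delta'})$. The function $f$ is increasing and Lipschitz, and $F$ is increasing and concave with $F(0)=0$. Using (5.3) again, we find

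$$
\Phi(A)\le nf(\theta_1)+cnF(\sqrt{\Delta'}).
$$

Lemma 5.1, with $m_1$ uniform and $m_2$ fixed, gives $\ln M_1\le\Phi(A)+o(n)$. Let $n\to\infty$ and then $\Delta'\downarrow\Delta$. ∎

## 6 An arbitrary fixed number of senders

**Theorem 6.1 (The sum-capacity face under maximal error).** *Fix $k\ge2$, $E_1,\dots,E_k>0$, $N\ge0$, and $0\le\varepsilon<1$. A tuple with $\sum_iR_i=F(E)$ belongs to $\mathcal R_\varepsilon$ if and only if*

$$
2\theta_ir_-\le R_i\le2\theta_ir_+\qquad(i\in[k]). \tag{6.1}
$$

*More generally, every $R\in\mathcal R_\varepsilon$ has $\Delta:=F(E)-\sum_iR_i\ge0$. If $\Delta\le1$, then*

$$
2\theta_ir_--cF(\sqrt\Delta)\le R_i\le2\theta_ir_++cF(\sqrt\Delta), \tag{6.2}
$$

*where $c$ depends only on $E$ and $N$.*

*Proof.* **Converse.** Keep the $\lceil M_i/2\rceil$ codewords of least energy in each codebook. This preserves (3.1), the limiting rates, and the bound on maximal error. Every retained codeword has $|x_i|^2\le2nE_i$, so $|s_m|^2\le2nkE$.

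For a nonempty proper subset $S$, regard the senders in $S$ as one sender and those in $S^c$ as another. Covariances of independent vectors add, so the two covariances have traces at most $nE_S$ and $nE_{S^c}$. Proposition 5.3 gives $\Delta\ge0$ and

$$
R(S)\le f(E_S/E)+cF(\sqrt\Delta).
$$

Taking $S=\{i\}$ proves the upper bound in (6.2). Taking $S=[k]\setminus\{i\}$ gives $R_i\ge2\theta_ir_--\Delta-cF(\sqrt\Delta)$, which proves the lower bound after enlarging $c$. Setting $\Delta=0$ gives (6.1).

**Achievability.** By (6.1), we can write $R_i=\alpha_ir_++\alpha_i'r_-$, with $\alpha_i,\alpha_i'\ge0$ and $\alpha_i+\alpha_i'=2\theta_i$. Since $\sum_iR_i=r_++r_-$ and $r_+\ne r_-$, we have $\sum_i\alpha_i=\sum_i\alpha_i'=1$.

For each ordered pair $(i,j)$, including $i=j$, reserve $\lfloor n\alpha_i\alpha_j'\rfloor$ modes. On these modes use Proposition 4.1 with $a=b=v$, giving the first layer to Sender $i$ and the second to Sender $j$. Each codeword of Sender $i$ then has energy at most $n(\alpha_i+\alpha_i')v=nE_i$, and its rate can be made arbitrarily close to $R_i$. There are at most $k^2$ blocks, so the maximal error vanishes. ∎

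For $k=2$ and $\theta_1\le1/2$, the constraints on $R_1$ in (6.1) imply those on $R_2=r_++r_--R_1$. This proves Theorem 3.1.

**Corollary 6.2.** *Under the assumptions of Theorem 6.1, no vertex of the sum-capacity face of (1.1) belongs to $\mathcal R_\varepsilon$.*

*Proof.* The region is a polymatroid, and these vertices correspond to orderings of the senders [17]. The first sender $i$ has rate $F(E_i)$, and the last sender $j$ has rate $F(E)-F(E-E_j)$. At least one of $\theta_i,\theta_j$ is at most $1/2$. Concavity of $F$ and (2.1) give, in the respective cases,

$$
R_i\ge2\theta_iF(E/2)>2\theta_ir_+,\qquad R_j\le2\theta_j\big(F(E)-F(E/2)\big)<2\theta_jr_-.
$$

Either inequality contradicts (6.1). ∎

## 7 Rates below the sum capacity

Once some sum rate is given up, the codebooks may overlap. The next theorem bounds how much has to be given up on the noiseless channel.

**Theorem 7.1.** *Let $N=0$, and fix $k$ and positive shares $\theta_1,\dots,\theta_k$.*

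1. *Every nonnegative tuple with $R(S)\le\ln(1+E_S)$ for all nonempty $S$ belongs to $\mathcal R_0$.*
2. *There is $E_0>0$ such that, for $E<E_0$ and every nonnegative $R$ satisfying (1.1), the tuple $\big(1-15\sqrt{g(E)}\big)R$ belongs to $\mathcal R_0$.*

The loss per constraint in part 1 is $E_S\ln(1+1/E_S)<1$. In part 2 it is at most $15g(E)^{3/2}=o(E)$. Below, $M_S:=\prod_{i\in S}M_i$, and all Gaussian codewords are circularly symmetric.

### 7.1 A gap of less than one nat

*Proof of part 1.* By closure, we may assume that $R(S)<\ln(1+\lambda^2E_S)$ for some $\lambda\in(0,1)$ and all nonempty $S$. Draw $M_i=\lceil e^{nR_i}\rceil$ independent Gaussian codewords of variance $\lambda E_i$ per mode, conditioned on $|x_i|^2\le nE_i$. For large $n$, any fixed $z$, and nonempty $T\subseteq[k]$,

$$
\mathbb E\,e^{-\lambda|z+\sum_{i\in T}x_i|^2}\le2^k(1+\lambda^2E_T)^{-n}\le1/M_T. \tag{7.1}
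$$

Fix $m$ and put $\Sigma_m:=\sum_\ell e^{-\lambda|s_\ell-s_m|^2}$. Expand $\Sigma_m^n$ as a sum over $n$ tuples. Each coordinate of the last tuple is either new or one of at most $n$ indices already used, counting $m$.

Let $T$ be the set of new coordinates. By (7.1), summing over the last tuple and averaging over its new codewords contributes at most $\sum_Tn^{k-|T|}=(n+1)^k$. Iterating gives $\mathbb E\Sigma_m^n\le(n+1)^{kn}$. Hence $\Sigma_m>n(n+1)^k$ has probability at most $n^{-n}$.

For $\ell\ne m$, conditioning on all but one codeword gives $\Pr\{|s_\ell-s_m|^2<n\delta\}\le2(c\delta)^n$ for a constant $c$. Choose $\delta$ small and take union bounds. Some code then satisfies

$$
\max_m\sum_{\ell\ne m}e^{-|s_\ell-s_m|^2}\le n(n+1)^ke^{-(1-\lambda)n\delta}\longrightarrow0.
$$

Let $G$ be the Gram matrix of the output vectors, so that $|G_{m\ell}|^2=e^{-|s_\ell-s_m|^2}$. The pretty-good measurement succeeds on $m$ with probability $(\sqrt G)_{mm}^2$. As in [18], the inequality $\sqrt x\ge(3x-x^2)/2$ gives $(\sqrt G)_{mm}\ge1-\frac12\sum_{\ell\ne m}|G_{m\ell}|^2$. The maximal error therefore vanishes. ∎

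### 7.2 Low photon number

We use Wilde's packing bound for arbitrary priors [1, Corollary 6.6]. Let $\omega_m$ be states and $\Gamma_{S,m}$ effects on a finite-dimensional space. Write $S(m,\ell):=\{i:m_i\ne\ell_i\}$, and put

$$
a_m:=\sum_{S\ne\varnothing}\operatorname{Tr}[(I-\Gamma_{S,m})\omega_m],\qquad b_m:=\sum_{\ell\ne m}\operatorname{Tr}[\Gamma_{S(m,\ell),\ell}\,\omega_m].
$$

For every prior $p$ and $0<\delta<1$, some POVM has average error at most $\sqrt{k\delta}+\sum_mp_m\big((2/\delta)^ka_m+b_m\big)$. By the minimax theorem, some POVM has maximal error at most

$$
\sqrt{k\delta}+\max_m\big((2/\delta)^ka_m+b_m\big). \tag{7.2}
$$

It thus suffices to make $a_m$ and $b_m$ vanish uniformly in $m$.

*Proof of part 2.* Every point of a polymatroid is dominated by a point of maximal sum. We may therefore assume that $\sum_iR_i=g(E)$. Then $R_i\ge g(E)-g(E-E_i)\ge E_i\ln(1/E)$.

Put $\zeta:=3\sqrt{g(E)}$, and take $E$ small enough that $E<\zeta\le1/10$. Draw $M_i=\lceil e^{n(1-5\zeta)R_i}\rceil$ independent Gaussian codewords of variance $(1-\zeta)E_i$ per mode. Write $s_{m,S}:=\sum_{i\in S}x_i(m_i)$.

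The squared norm of $s_{m,S}$ has relative deviation greater than $\zeta$ from its mean with probability at most $2e^{-n\zeta^2/4}$. Since $\zeta^2/4>g(E)$, with probability tending to one all $m$ and nonempty $S$ satisfy

$$
(1-\zeta)^2nE_S\le|s_{m,S}|^2\le nE_S. \tag{7.3}
$$

In particular, the energy constraints hold.

**The tests.** Let $\Pi_S$ project onto total photon number at least $L:=\lceil(1-2\zeta)nE_S\rceil$. Define

$$
\Gamma_{S,\ell}:=|\phi_{S,\ell}\rangle\langle\phi_{S,\ell}|,\qquad|\phi_{S,\ell}\rangle:=D(s_{\ell,S^c})\Pi_S|s_{\ell,S}\rangle.
$$

These vectors and the output vectors span a finite-dimensional space. Photon numbers of coherent states are Poisson, so (7.3) gives $\max_ma_m\to0$.

Suppose that $S(m,\ell)=S$. Put $s:=s_{m,S}$, $s':=s_{\ell,S}$, and $z:=E_S^{-1/2}\ge1$. Let $w_i:=x_i(\ell_i)^\dagger s$ for $i\in S$. The false-acceptance probability is

$$
e^{-|s|^2-|s'|^2}\Big|\sum_{j\ge L}\frac{(\sum_{i\in S}w_i)^j}{j!}\Big|^2\le e^{-2(1-2\zeta)nE_S}\,E_S^L\prod_{i\in S}e^{2z|w_i|}. \tag{7.4}
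$$

The sum of the right side over competitors factors across the senders.

**Summing over one sender.** Condition on the codewords of $m$, with $|s|^2\le nE_S$. For $\ell_i\ne m_i$, the variables $zw_i$ are independent complex Gaussians of variance at most $nE_i$. Hence

$$
\mathbb Ee^{2z|w_i|}=O(\sqrt n\,e^{nE_i}),\qquad\Pr\big\{z|w_i|>n\sqrt{3E_ig(E)}\big\}\le e^{-3ng(E)}.
$$

There are $O(e^{2ng(E)})$ choices of $(m,S,i,\ell_i)$. With probability tending to one, all of them satisfy

$$
2z|w_i|\le2n\sqrt{3E_ig(E)}\le\tfrac12nE_i\ln(1/E)\le\ln M_i.
$$

The middle inequality holds for $E<E_0$, because the shares are fixed and $g(E)\sim E\ln(1/E)$.

The truncated variables $\min\{1,e^{2z|w_i|}/M_i\}$ are conditionally independent and lie in $[0,1]$. Their total mean is $\mu=O(\sqrt n\,e^{nE_i})$. By the Chernoff bound, their sum exceeds $ne^{nE_i}$ with probability at most $\exp(2\mu-ne^{nE_i})$, which is doubly exponentially small. Some code therefore satisfies (7.3) and

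$$
\sum_{\ell_i\ne m_i}e^{2z|w_i|}\le nM_ie^{nE_i}\qquad\text{for all }m,\ S,\text{ and }i\in S.
$$

Substitution in (7.4) gives

$$
b_m\le n^k\sum_{S\ne\varnothing}M_S\exp\{-n(1-4\zeta)E_S\ln(e/E_S)\}.
$$

For $0<x\le1$ we have $g(x)\le(1+x)\,x\ln(e/x)$. Since $E<\zeta$, it follows that

$$
(1-4\zeta)E_S\ln(e/E_S)>(1-5\zeta)g(E_S)\ge(1-5\zeta)R(S).
$$

Thus $\max_mb_m\to0$. Letting $\delta\to0$ sufficiently slowly in (7.2) completes the proof. ∎

## 8 Relation to earlier approaches and scope

### 8.1 Sources of the ingredients

Correlated pairs of codewords are an established tool in zero-error converses for the binary adder channel, notably in the work of Urbanke and Li [19] and Austrin *et al.* [20]. A first-order effect of correlation at a second-order information cost also underlies the cooperation results of Noorzad, Effros, and Langberg [21].

The posterior process in Section 5.2 is Eldan's stochastic localization [22], in the observation form described by El Alaoui and Montanari [23]. Eldan and Mikulincer [24] used related processes to study the stability of entropy inequalities. Here the correlation between two such processes is chosen from a posterior covariance, so that the energy term (5.6) exceeds the entropy cost (5.7).

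Lemma 5.1 is a Gaussian quantum version of the change-of-measure argument for maximal-error codes, as used in [25]. The superexponential union bound in Section 4 follows a method familiar from arbitrarily varying channels [26].

The positive width of (6.1) is a quantum effect. A mode with symplectic eigenvalue $\nu$ has entropy $g(2\nu-\frac12)$. If this were replaced by its classical approximation $\ln(2e\nu)$, the function $\kappa$ of Section 2.1 would vanish and $r_+$ would equal $r_-$.

### 8.2 Limitations of the statement

The converse concerns one coherent-state codeword per message. It makes no claim about randomized encoders or nonclassical inputs. It uses only the average energy constraint (3.1), while all our codes satisfy the constraint codeword by codeword.

We determine the sum-capacity face exactly. The rest of the maximal-error region is only bounded, and Theorem 7.1 assumes $N=0$. The constant in (6.2) is not optimized, and we make no claim about efficient decoding.

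## 9 Conclusion

### 9.1 Summary of contributions

The coherent-state coding theorems of [1] and [3] do not extend to maximal error with deterministic codebooks. At the sum capacity, quadrature multiplexing achieves everything that can be achieved, and the achievable tuples are given by (6.1). On the noiseless channel, overlapping codebooks keep the loss below one nat per constraint. At low photon number and fixed shares, simultaneous decoding reduces it to $o(E)$.

### 9.2 Future directions

The full maximal-error region remains open. Two more specific questions are the exact order of the loss at a vertex as $E\to0$, and the extent to which squeezed inputs enlarge (6.1).

## Appendix A. Sharpness of the quantitative converse

The remainder in (6.2) is $O(\sqrt\Delta)$ for $N>0$ and $O(\sqrt\Delta\ln(1/\Delta))$ for $N=0$. If some share is below $1/2$, it cannot be replaced by $o(\sqrt\Delta)$.

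To see this, let $\theta_1<1/2$. For small $\eta>0$, put

$$
\alpha:=2\theta_1(1+\eta),\qquad a:=\frac v{1+\eta},\qquad b:=\frac{E-E_1}{2-\alpha}.
$$

Give Sender 1 the first layer on a fraction $\alpha$ of the modes, at energy $a$. Divide all remaining layers among the other senders in proportion to their budgets, at energy $b$. Proposition 4.1 gives the sum rate $\alpha\varphi(a,b)+(1-\alpha)\varphi(b,b)$.

The gradient of $\varphi$ at $(v,v)$ is $(\beta,\beta)$, and $\alpha a+(2-\alpha)b=E$. The linear term therefore vanishes, so $\Delta=O(\eta^2)$. On the other hand,

$$
R_1=\alpha\gamma(a)=2\theta_1r_++2\theta_1\big(\gamma(v)-v\gamma'(v)\big)\eta+O(\eta^2).
$$

The coefficient of $\eta$ is positive, because $\gamma$ is strictly concave and $\gamma(0)=0$. Thus $R_1$ exceeds $2\theta_1r_+$ by at least a constant times $\sqrt\Delta$.
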